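# Constrained Assortment Optimization for the Nested Logit Model with Assortment Dependent Dissimilarity Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study assortment optimization under a nested logit model in which the dissimilarity parameter of each nest is an arbitrary function of the assortment offered in that nest. The attraction of each nest is available through an exact value oracle, and the relative preference weights within a nest stay fixed. If the choice model is consistent with random utility maximization, then we give a polynomial time approximation scheme, allowing a matroid constraint and a fixed number of space constraints in each nest. There is no restriction on the number of nests, the revenues or the preference weights, and there is no fully polynomial scheme unless P = NP. If the choice model is only regular, then we obtain a performance guarantee of two under cardinality constraints, and any better constant requires exponentially many oracle calls. The scheme rests on a structural result. Although a nest has exponentially many free parameters, utility maximization forces its attraction, at each scale of total preference weight, to be nearly a function of a constant number of linear statistics of the small products.

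---

The nested logit model describes a nest through the preference weights of its products and one dissimilarity parameter. The weights determine how the customers of the nest split among the offered products. The dissimilarity parameter determines how strongly these products, taken together, draw customers into the nest. Keeping this parameter fixed means that two assortments with the same total weight are equally attractive, even when one holds close variants of a single design and the other covers a range of designs.

Gallego and Topaloglu (2014) solve constrained assortment problems with fixed parameters. They reduce each nest to a family of linear optimization problems and combine the resulting candidate assortments through a linear program. Their reduction uses the concavity of a power function, and they close their paper by asking for an approach that works when the parameters change with the offered assortment.

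In this paper, we answer this question for the dissimilarity parameters without imposing a functional form. The answer depends on which of two standard behavioral assumptions holds. A choice model is *regular* when adding a product never makes another option more likely to be chosen. It is *rational* when it is consistent with random utility maximization. Every rational model is regular.

**Main Contributions.** We consider $m$ nests of $n$ products each. The relative weights within a nest are fixed, and an exact oracle gives the attraction of any subset of a nest. Our main result, Theorem 9, concerns rational models with a matroid constraint and a fixed number of space constraints in each nest. For any $\epsilon>0$, we obtain a $1-\epsilon$ fraction of the optimal expected revenue in time polynomial in the input size and $n^{\mathrm{poly}(1/\epsilon)}$. Theorem 10 shows that the time cannot be made polynomial in $1/\epsilon$ unless P = NP.

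The key step is Theorem 7, which concerns the choice model itself. A rational nest has $2^n-1$ free parameters. Nevertheless, once we fix a base set of products, the effect of adding small products of bounded total weight is determined, up to any desired accuracy, by a number of linear statistics that does not depend on $n$. We can compute these statistics with polynomially many oracle calls.

For regular models, we show that candidate assortments that are $\alpha$-approximate for the linear problems of Gallego and Topaloglu (2014) give a performance guarantee of $1+\alpha$. Under cardinality constraints, this guarantee is two, and no algorithm with subexponentially many oracle calls achieves a better constant. So, in the same problem, the best guarantee is two under regularity and arbitrarily close to one under rationality.

**Related Literature.** McFadden (1978) gives the random utility foundation of the nested logit model. Davis et al. (2014), Feldman and Topaloglu (2015), Désir et al. (2022), Segev (2022) and Kunnumkal (2023) study assortment problems under this model, and Pham and Mai (2026) allow overlapping nests. The dissimilarity parameters are fixed in all of these papers. The choice model that we use is a form of the nested stochastic choice model of Kovach and Tserenjigmid (2022), who study it axiomatically. Rational models with a single nest already include the general attraction model of Gallego et al. (2015) and the logit model with rank cutoffs, for which Bai et al. (2024) give an approximation scheme. As far as we are aware, no scheme is known for the whole class.

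Aouad et al. (2018) show that assortment optimization under general random utility models is hard to approximate within any constant factor. Berbeglia and Joret (2020) analyze revenue ordered assortments under general regular models. Our argument for regular models sets a threshold at a fraction of an optimal revenue, a device also used by Désir et al. (2020) and Udwani (2021). Our lower bound hides a random set, as in Svitkina and Fleischer (2011).

We borrow several other tools. Lemma 4 specializes the representation of random utility models due to Block and Marschak (1960) and Falmagne (1978), in the network flow form of Fiorini (2004). Section 5 uses low degree approximation in the manner of Linial and Nisan (1990) and Linial et al. (1993). It then keeps the leading directions of a gradient covariance matrix, as in Constantine et al. (2014). Optimizing by enumerating a few linear statistics goes back at least to Frieze and Kannan (1999). Our enumeration of large products and our rounding follow Frieze and Clarke (1984) and Grandoni et al. (2014).

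**Organization.** Section 1 formulates the problem, and Section 2 recalls how to combine candidate assortments. Section 3 treats regular models. Sections 4 and 5 develop the structure of a rational nest. Section 6 constructs candidate assortments, and Section 7 gives the approximation scheme. Section 8 concludes.

## 1 Problem Formulation

The nests are indexed by $M=\{1,\dots,m\}$ and the products in each nest by $N=\{1,\dots,n\}$. Product $j$ in nest $i$ has preference weight $v_{ij}>0$ and revenue $r_{ij}\ge0$. For $S\subseteq N$, we let

$$V_i(S)=\sum_{j\in S}v_{ij},\qquad W_i(S)=\sum_{j\in S}v_{ij}r_{ij},\qquad R_i(S)=\frac{W_i(S)}{V_i(S)},$$

with $R_i(\emptyset)=0$. Nest $i$ has an *attraction function* $\phi_i$, where $\phi_i(\emptyset)=0$ and $\phi_i(S)>0$ for $S\neq\emptyset$. The no purchase option has weight $v_0>0$. If we offer $(S_1,\dots,S_m)$, then a customer selects nest $i$ with probability

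$$Q_i(S_1,\dots,S_m)=\frac{\phi_i(S_i)}{v_0+\sum_{l\in M}\phi_l(S_l)}.$$

She then buys product $j\in S_i$ with probability $v_{ij}/V_i(S_i)$.

The standard model has $\phi_i(S)=V_i(S)^{\gamma_i}$. Allowing an arbitrary $\phi_i$ is the same as allowing an arbitrary dissimilarity parameter $\gamma_i(S)\in(0,1]$. Indeed, the choice probabilities do not change when we scale $v_0$ and all attraction functions together, or when we scale the weights in a nest. So, we can arrange that $1<\phi_i(S)\le V_i(S)$ for all nonempty $S$ and write $\phi_i(S)=V_i(S)^{\gamma_i(S)}$.

The model is *regular* if adding products never increases the choice probability of an already offered product or of the no purchase option. A *list model* is a probability distribution over ordered lists of distinct products. A customer buys the first offered product on her list, and leaves if there is none. The model is *rational* if its choice probabilities are those of some list model, which is equivalent to random utility maximization. Both definitions refer to all assortments, feasible or not.

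Let $\mathcal C_i$ be the family of feasible assortments in nest $i$, with $\emptyset\in\mathcal C_i$. We want to solve

$$Z^*=\max_{(S_1,\dots,S_m)\in\mathcal C_1\times\dots\times\mathcal C_m}\Pi(S_1,\dots,S_m),\qquad \Pi(S_1,\dots,S_m)=\frac{\sum_{i\in M}\phi_i(S_i)R_i(S_i)}{v_0+\sum_{i\in M}\phi_i(S_i)}.\tag{1}$$

We say that $\mathcal C_i$ is given by *matroid and space constraints* if it consists of the independent sets of a matroid that satisfy $b$ inequalities of the form $\sum_{j\in S}w_j\le c$ with nonnegative data. The number $b$ is fixed, and the matroid is given by an independence oracle. Cardinality constraints, space constraints and their combination are special cases.

An algorithm knows the weights and revenues, and it can call an oracle for the exact value of $\phi_i(S)$ at any $S\subseteq N$. It is not given a list model. Running times suppress polynomial factors in the encoding lengths of the data and of the oracle values, all of which we take to be rational numbers.

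## 2 Combining Candidate Assortments

Rearranging the fraction in (1), we have

$$\Pi(S_1,\dots,S_m)\le z\iff\sum_{i\in M}\phi_i(S_i)(R_i(S_i)-z)\le v_0z,\tag{2}$$

and the same holds with equalities. Suppose that we have a collection $\mathcal A_i\subseteq\mathcal C_i$ of candidate assortments for each nest. By (2), the best expected revenue over $\mathcal A_1\times\dots\times\mathcal A_m$ is the optimal value $\hat z$ of the linear program

$$\min\Big\{z:\ v_0z\ge\sum_{i\in M}y_i,\quad y_i\ge\phi_i(S)(R_i(S)-z)\ \ \forall S\in\mathcal A_i,\ i\in M\Big\}.\tag{3}$$

We attain it by choosing a maximizer of $\phi_i(S)(R_i(S)-\hat z)$ in each $\mathcal A_i$. This is the argument of Gallego and Topaloglu (2014), which does not depend on the form of $\phi_i$. We always include $\emptyset$ among the candidates.

Throughout, $(S_1^*,\dots,S_m^*)$ denotes an optimal solution to (1).

**Lemma 1** *If $S_i^*\ne\emptyset$, then $R_i(S_i^*)\ge Z^*$.*

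*Proof.* We have $\sum_l\phi_l(S_l^*)(R_l(S_l^*)-Z^*)=v_0Z^*$. If the term for nest $i$ were negative, then replacing $S_i^*$ with $\emptyset$ would give an expected revenue above $Z^*$ by (2). $\square$

## 3 Regular Choice Models

Gallego and Topaloglu (2014) obtain candidates from the linear problem

$$\max_{S\in\mathcal C_i}\{W_i(S)-uV_i(S)\}.\tag{4}$$

A solution is $\alpha$-approximate if $\alpha$ times its value is at least the optimal value. Under cardinality constraints, they construct $O(n^2)$ assortments that include an optimal solution for every $u\ge0$. Under a space constraint, they construct polynomially many assortments that include an $\alpha$-approximate solution for every $u\geq0$, for any fixed $\alpha>1$. These collections do not depend on $\phi_i$.

### 3.1 Performance Guarantee

In place of concavity, we compare a candidate with its union with the optimal assortment.

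**Theorem 2** *Assume that the model is regular and that each $\mathcal A_i$ includes an $\alpha$-approximate solution to (4) for every $u\ge0$. Then, the linear program (3) yields an assortment with expected revenue at least $Z^*/(1+\alpha)$.*

*Proof.* Write $R_i^*=R_i(S_i^*)$ and $u_i=R_i^*/(1+\alpha)$. If $S_i^*=\emptyset$, then let $\hat S_i=\emptyset$. Otherwise, let $\hat S_i\in\mathcal A_i$ be $\alpha$-approximate for (4) at $u=u_i$. In both cases,

$$\alpha\,(W_i(\hat S_i)-u_iV_i(\hat S_i))\ge(R_i^*-u_i)V_i(S_i^*)=\alpha\,u_iV_i(S_i^*).$$

Letting $U_i=\hat S_i\cup S_i^*$, we get $W_i(\hat S_i)\ge u_iV_i(U_i)$. By regularity, each product of $\hat S_i$ is at least as likely to be bought under $(\hat S_1,\dots,\hat S_m)$ as under $U=(U_1,\dots,U_m)$. Therefore,

$$\Pi(\hat S_1,\dots,\hat S_m)\ge\sum_{i:\,U_i\ne\emptyset}Q_i(U)\frac{W_i(\hat S_i)}{V_i(U_i)}\ge\frac1{1+\alpha}\sum_{i\in M}Q_i(U)R_i^*.$$

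Regularity of the no purchase probability gives $\phi_i(U_i)\ge\phi_i(S_i^*)$. By Lemma 1,

$$\sum_i\phi_i(U_i)(R_i^*-Z^*)\ge\sum_i\phi_i(S_i^*)(R_i^*-Z^*)=v_0Z^*,$$

which rearranges to $\sum_iQ_i(U)R_i^*\ge Z^*$. $\square$

### 3.2 Tightness of the Guarantee

Under cardinality constraints, Theorem 2 gives a guarantee of two. Adaptive use of the oracle does not improve it.

**Theorem 3** *Fix $\epsilon\in(0,1/2)$. Consider regular models with one nest, unit weights, unit revenues and a cardinality constraint. A randomized algorithm that obtains at least $(1/2+\epsilon)Z^*$ in expectation on every such instance needs $2^{\Omega(n)}$ oracle calls.*

*Proof.* Take a rational $\theta\in(0,\epsilon/2]$. Let $v_0=1$, and let the cardinality limit be $c=\lfloor\theta^2n/6\rfloor$, with $n$ large. For $B\subseteq N$ with $|B|=c$, define

$$D_B(S)=\min\{c,\ |B\setminus S|+\theta|S|+\theta c\},\qquad\phi_B(S)=|S|/D_B(S).$$

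Each offered product is bought with probability $1/(|S|+D_B(S))$. Adding a product lowers $D_B$ by at most one, so this probability does not increase. The ratio $D_B(S)/|S|$ does not increase either, so $\phi_B$ is nondecreasing. Thus, the model is regular. Offering $B$ shows that $Z^*\ge1/(1+2\theta)$.

Let $\phi_0(S)=|S|/c$. We can have $\phi_B(S)\ne\phi_0(S)$ only if $|S|<c/\theta$ and $|S\cap B|\ge a$, where $a=\lceil\theta c\rceil$. For a fixed $S$ and a uniformly random $B$, this event has probability at most

$$\binom ca\Big(\frac{c}{\theta n}\Big)^a\le\Big(\frac{ec}{\theta^2n}\Big)^a\le2^{-\theta c}.$$

Fix the random bits of an algorithm that makes at most $q$ calls, and run it on $\phi_0$. With probability at least $1-(q+1)2^{-\theta c}$, the functions $\phi_B$ and $\phi_0$ agree on all queried sets and on the output. In this case, the algorithm returns the same set on $\phi_B$, and its revenue is at most $1/2$. So, its expected fraction of $Z^*$ is at most $(1+2\theta)(1/2+(q+1)2^{-\theta c})$. For this to reach $1/2+\epsilon$, we need $q+1\ge(\epsilon/4)2^{\theta c}$. $\square$

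## 4 Rational Nests

In Sections 4 to 6, we work with one nest and drop its index. A function $p:2^N\to[0,1]$ with $p(\emptyset)=0$ is a *rational purchase function* if there is a list model under which, for every nonempty $S$, each product $j\in S$ is bought with probability $v_j\,g(S)$, where

$$g(S)=p(S)/V(S).$$

Deleting products from the lists shows that the restriction of $p$ to a smaller ground set is rational. Since list models are regular, we have

$$p(S)\le p(S')\le p(S)\,\frac{V(S')}{V(S)}\qquad\text{for }\emptyset\ne S\subseteq S'.\tag{5}$$

For examples, let a customer draw products without replacement, with probabilities proportional to their weights. Before each draw, she may end her list, according to any randomized rule based on the products drawn so far. Every such *stopping rule* gives a rational purchase function. For instance, stopping right after the first product from a set $B$ gives $p(S)=V(S)/V(S\cup B)$. Among assortments with total weight $V(B)$, this value can be as small as $1/2$ or as large as one. So, rationality does not make $p$ close to a function of total weight.

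Give each product an independent exponential clock with rate $v_j$. The set of clocks that ring by time $t$ equals $T$ with probability

$$P_t(T)=\prod_{j\in T}(1-e^{-v_jt})\prod_{j\in N\setminus T}e^{-v_jt}.$$

For $T\ne N$, let $\mu(T)=\int_0^\infty P_t(T)\,dt$. For nonempty $S$, we have

$$\sum_{T\subseteq N\setminus S}\mu(T)=\int_0^\infty e^{-tV(S)}dt=\frac1{V(S)}.\tag{6}$$

The next lemma shows that a rational nest is described by a bounded density with respect to $\mu$.

**Lemma 4** *If $p$ is rational, then there are numbers $h(T)\in[0,1]$ such that $g(S)=\sum_{T\subseteq N\setminus S}h(T)\mu(T)$ for all nonempty $S$.*

*Proof.* For $j\notin T$, let $f(T,j)$ be the probability that $j$ is on the list and the set of products before it is exactly $T$. For $j\in S$, we have $v_jg(S)=\sum_{T\subseteq N\setminus S}f(T,j)$. Möbius inversion over the subsets of $N\setminus\{j\}$ gives

$$f(T,j)=v_j\lambda(T),\qquad\lambda(T)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}g(N\setminus U).$$

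The number $\lambda(T)$ does not depend on $j$. It is nonnegative, and $g(S)=\sum_{T\subseteq N\setminus S}\lambda(T)$.

A list that continues after the set $T$ must begin with the set $T$. Comparing the probabilities of these two events, we get

$$V(N\setminus T)\,\lambda(T)\le\mathbf 1(T=\emptyset)+\sum_{j\in T}v_j\lambda(T\setminus\{j\}).\tag{7}$$

On the other hand, $\frac d{dt}P_t(T)=\sum_{j\in T}v_jP_t(T\setminus\{j\})-V(N\setminus T)P_t(T)$. Integrating over $t$ shows that $\mu$ satisfies (7) with equality. Induction on $|T|$ gives $\lambda(T)\le\mu(T)$, and we set $h=\lambda/\mu$. $\square$

If a customer continues at $T$ with probability equal to the ratio of the two sides of (7), then she reproduces $\lambda$. So, the rational purchase functions are exactly those generated by stopping rules, with one free probability for each of the $2^n-1$ proper subsets of $N$.

We can combine such nests freely.

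**Lemma 5** *Let $p_1,\dots,p_m$ be rational purchase functions for the $m$ nests, and let $a_1,\dots,a_m,v_0>0$. Then, the model with $\phi_i=a_ip_i$ is rational. In particular, if $p$ is a rational purchase function and $c>0$, then so is $p/(c+p)$.*

*Proof.* Let $a=v_0+\sum_ia_i$, and build a list in independent rounds. In each round, end the list with probability $v_0/a$. With probability $a_i/a$, append a fresh list from the model for $p_i$, skipping products that are already listed. Given that no offered product has appeared yet, a round produces a purchase of $j\in S_i$ with probability $a_iv_{ij}g_i(S_i)/a$, and it ends the list with probability $v_0/a$. So, $j$ is bought with probability $a_iv_{ij}g_i(S_i)/(v_0+\sum_la_lp_l(S_l))$, as required. The last claim is the case $m=1$, $a_1=1$, $v_0=c$. $\square$

## 5 Summarizing a Nest by Linear Statistics

A *linear statistic* is a function of the form $\ell(S)=\sum_{j\in S}\ell(\{j\})$. In this section, we show that a few of them nearly determine $g$. We begin with a fact about polynomials.

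**Lemma 6** *For $\rho\in(0,1)$ and an integer $k\ge0$, there is a polynomial $q$ of degree at most $k$ with $\sum_{s=0}^\infty\rho^s(\mathbf 1(s=0)-q(s))^2=\rho^{k+1}$.*

*Proof.* Let $a=\sqrt\rho$ and $B(z)=a^{k+1}\big(\frac{a-z}{1-az}\big)^{k+1}$. The rational function $1-B(z)$ vanishes at infinity, and its only pole is at $1/a$, with order $k+1$. So, it is a linear combination of $(1-az)^{-1},\dots,(1-az)^{-k-1}$. Its Taylor coefficients therefore have the form $a^sq(s)$, where $q$ has degree at most $k$. The Taylor coefficients of $B$ are then $a^s(\mathbf 1(s=0)-q(s))$. Since $|B(z)|=a^{k+1}$ on the unit circle, the claim is Parseval's identity. $\square$

The next theorem is our structural result. The numbers $k$ and $d$ do not depend on the number of products.

**Theorem 7** *Let $p$ be a rational purchase function. Let $F\subseteq N$ satisfy $V(F)=1$, and assume that $v_j\le1/2$ for all $j\notin F$. For an integer $L\ge1$ and a rational number $\delta\in(0,1)$, set*

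$$k=\lceil2(L+1)\ln(4/\delta)\rceil,\qquad d=\lceil32Lk/\delta^2\rceil.$$

*In time $n^{O(k)}2^{O(d)}$, we can compute linear statistics $\ell_0=V,\ell_1,\dots,\ell_d$ on $N\setminus F$ with two properties. First, $|\ell_s(S)|\le\sqrt{V(S)}$ for all $s\ge1$ and $S\subseteq N\setminus F$. Second, for all $S,S'\subseteq N\setminus F$ with $V(S),V(S')\le L$,*

$$|g(F\cup S)-g(F\cup S')|\le\delta+4k\sum_{s=0}^d|\ell_s(S)-\ell_s(S')|.\tag{8}$$

*Proof.* All sets $A,B,S,T$ in this proof are subsets of $N'=N\setminus F$. By (6), $\mu$ is a probability measure on these sets. We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. Let $\mathbb E_t$ be the expectation over a random $T$ that contains each $j\in N'$ independently with probability $\pi_j=1-e^{-v_jt}$. Since $V(F)=1$, we have $\|f\|^2=\int_0^\infty e^{-t}\,\mathbb E_t[f^2]\,dt$.

Let $e_S(T)=\mathbf 1(T\cap S=\emptyset)$. Lemma 4 and (6) give

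$$g(F\cup S)=\langle h,e_S\rangle,\qquad\langle e_A,e_B\rangle=\frac1{1+V(A\cup B)},\qquad\|h\|\le1.\tag{9}$$

*Step 1. We replace $h$ with a computable function of low degree.* The functions $e_A$ with $|A|\le k$ form a basis of the polynomials of degree at most $k$ in the indicators $\mathbf 1(j\in T)$. Let $\hat h=\sum_{|A|\le k}c_Ae_A$ be the orthogonal projection of $h$ on this space, so that $\|\hat h\|\le1$. By (9), its coefficients are the unique solution to

$$\sum_{|A|\le k}\frac{c_A}{1+V(A\cup B)}=g(F\cup B)\qquad\text{for all }|B|\le k.$$

So, we can compute them with $n^{O(k)}$ oracle calls and operations.

Suppose that $V(S)\le L$, and let $\rho=L/(L+1)$. Under $\mu$, the set $T$ consists of the clocks that ring before the first clock in $F$. At any time, the next ring in $S\cup F$ comes from $S$ with probability at most $\rho$. Hence, $|T\cap S|=s$ has probability at most $\rho^s$. With $q$ from Lemma 6, the function $q_S(T)=q(|T\cap S|)$ has degree at most $k$ and satisfies $\|e_S-q_S\|^2\le\rho^{k+1}$. The function $h-\hat h$ is orthogonal to $q_S$ and has norm at most one, so

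$$|g(F\cup S)-\langle\hat h,e_S\rangle|=|\langle h-\hat h,\,e_S-q_S\rangle|\le\rho^{(k+1)/2}\le\delta/4.\tag{10}$$

*Step 2. We bound the change in $\langle\hat h,e_S\rangle$ by a quadratic form.* Let $D_jf(T)=f(T\cup\{j\})-f(T)$. For $y\in\mathbb R^{N'}$, define

$$\Gamma(y)=\int_0^\infty te^{-3t/2}\,\mathbb E_t\Big[\Big(\sum_{j\in N'}v_jy_jD_j\hat h\Big)^2\Big]dt.$$

This form is positive semidefinite. It is also computable, because $D_je_A=-\mathbf 1(j\in A)\,e_A$ gives

$$\Gamma(y)=\sum_{|A|,|B|\le k}\frac{c_Ac_B\,\big(\sum_{j\in A}v_jy_j\big)\big(\sum_{j\in B}v_jy_j\big)}{(3/2+V(A\cup B))^2}.$$

For $x\in[0,1]^{N'}$, let

$$\omega_{t,x}(T)=\prod_{j\in T}(e^{-v_jx_jt}-e^{-v_jt})\prod_{j\in N'\setminus T}e^{-v_jt},\qquad G(x)=\int_0^\infty e^{-t}\sum_T\omega_{t,x}(T)\,\hat h(T)\,dt.$$

At the indicator vector of $S$, we have $G(\mathbf 1_S)=\langle\hat h,e_S\rangle$. Also, $0\le\omega_{t,x}\le\omega_{t,0}$, and $\omega_{t,0}$ is the distribution that defines $\mathbb E_t$. The two possible factors for product $j$ add up to $e^{-v_jx_jt}$, so differentiation gives

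$$\frac{\partial G}{\partial x_j}(x)=-v_j\int_0^\infty te^{-t}\sum_T\omega_{t,x}(T)\,\hat h(T\cup\{j\})\,dt.$$

Let $y=\mathbf 1_S-\mathbf 1_{S'}$. We integrate the gradient along the segment between the two indicator vectors, write $\hat h(T\cup\{j\})=\hat h(T)+D_j\hat h(T)$, and use $\omega_{t,x}\le\omega_{t,0}$. This gives

$$|G(\mathbf 1_S)-G(\mathbf 1_{S'})|\le|V(S)-V(S')|\int_0^\infty te^{-t}\,\mathbb E_t|\hat h|\,dt+\int_0^\infty te^{-t}\,\mathbb E_t\Big|\sum_jv_jy_jD_j\hat h\Big|\,dt.$$

Since $\int_0^\infty t^2e^{-t}dt=2$ and $\int_0^\infty te^{-t/2}dt=4$, the Cauchy–Schwarz inequality yields

$$|\langle\hat h,e_S\rangle-\langle\hat h,e_{S'}\rangle|\le\sqrt2\,|V(S)-V(S')|+2\sqrt{\Gamma(y)}.\tag{11}$$

*Step 3. The trace of $\Gamma$ is at most $k$.* We equip $\mathbb R^{N'}$ with the inner product $(x,y)_v=\sum_jv_jx_jy_j$ and its norm $|\cdot|_v$. The trace of $\Gamma$ in this inner product is

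$$\sum_j\frac{\Gamma(\mathbf 1_{\{j\}})}{v_j}=\int_0^\infty e^{-3t/2}\sum_jtv_j\,\mathbb E_t[(D_j\hat h)^2]\,dt.$$

Fix $t>0$. The functions $\chi_I(T)=\prod_{j\in I}\frac{\mathbf 1(j\in T)-\pi_j}{\sqrt{\pi_j(1-\pi_j)}}$ are orthonormal under $\mathbb E_t$, and we can write $\hat h=\sum_{|I|\le k}a_I\chi_I$. Then

$$D_j\hat h=\frac{\mathbf 1(j\notin T)}{\sqrt{\pi_j(1-\pi_j)}}\sum_{I\ni j}a_I\chi_{I\setminus\{j\}},\qquad\text{so}\qquad\pi_j\,\mathbb E_t[(D_j\hat h)^2]=\sum_{I\ni j}a_I^2.$$

Summing over $j$, we get $\sum_j\pi_j\mathbb E_t[(D_j\hat h)^2]\le k\,\mathbb E_t[\hat h^2]$. Since $v_j\le1/2$, we also have $tv_j\le e^{tv_j}-1=\pi_je^{tv_j}\le\pi_je^{t/2}$. So, the trace is at most $k\int_0^\infty e^{-t}\mathbb E_t[\hat h^2]\,dt\le k$.

*Step 4. We choose the statistics.* Let $\kappa=\delta^2/(32L)$. As long as possible, pick a vector $u_s$ that is orthogonal to the earlier ones under $(\cdot,\cdot)_v$ and satisfies $\Gamma(u_s)>\kappa|u_s|_v^2$. Diagonalizing the form $\Gamma-\kappa|\cdot|_v^2$ on the orthogonal complement by Gaussian elimination either finds such a vector or shows that none exists. By Step 3, we pick at most $k/\kappa\le d$ vectors. We scale each one so that $1/2\le|u_s|_v\le1$, and set $\ell_s(S)=(u_s,\mathbf 1_S)_v$. Any remaining statistics are zero.

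To keep the encoding lengths under control, we may pick each $u_s$ as follows. Require the stronger inequality $\Gamma(u)>\kappa|u|_v^2$ only to decide whether to continue, and accept any $u_s$ with $\Gamma(u_s)>\kappa\frac{d}{d+1}|u_s|_v^2$. The trace bound still allows at most $d$ vectors. The slack lets us round $u$ to a fixed polynomial number of bits and then project it exactly on the orthogonal complement of the earlier vectors. The vectors $u_s$ are thus the Gram–Schmidt vectors of a sequence with polynomial encoding length, and so they have polynomial encoding length.

The first property follows from the Cauchy–Schwarz inequality, since $|\mathbf 1_S|_v^2=V(S)$. For the second, write $y=\mathbf 1_S-\mathbf 1_{S'}=y'+y''$, where $y'$ is in the span of the vectors $u_s$ and $y''$ is orthogonal to it. We have

$$|y'|_v\le2\sum_{s\ge1}|\ell_s(S)-\ell_s(S')|,\qquad|y''|_v^2\le|y|_v^2\le2L.$$

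Step 3 gives $\Gamma(y')\le k|y'|_v^2$, and the stopping condition gives $\Gamma(y'')\le\kappa|y''|_v^2\le\delta^2/16$. Since $\sqrt\Gamma$ is a seminorm,

$$2\sqrt{\Gamma(y)}\le4\sqrt k\sum_{s\ge1}|\ell_s(S)-\ell_s(S')|+\delta/2.$$

Combining this with (11), and with (10) for both $S$ and $S'$, we obtain (8). $\square$

Step 1 explains why the instances in Theorem 3 have no rational counterpart. In a rational nest, the values at sets that extend $F$ by at most $k$ products nearly determine the values at all extensions of bounded weight, so a good assortment cannot be hidden from the oracle. The remaining steps make it possible to find that assortment efficiently.

## 6 Obtaining Candidate Assortments

We now construct one collection of candidates that imitates every feasible assortment in a nest, in both purchase probability and average revenue.

**Theorem 8** *Let $p$ be a rational purchase function that is positive on nonempty sets, and let $\mathcal C$ be given by matroid and space constraints. For a rational number $\theta\in(0,1)$, we can compute a collection $\mathcal A\subseteq\mathcal C$ in time $n^{\mathrm{poly}(1/\theta)}$ such that, for every nonempty $S^*\in\mathcal C$, some $\hat S\in\mathcal A$ satisfies*

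$$|p(\hat S)-p(S^*)|\le\theta\,p(S^*),\qquad R(\hat S)\ge(1-\theta)R(S^*).$$

*Proof.* Set $\eta=\theta/4$, $L=\lceil3/\eta\rceil$ and $\delta=\eta/(2(L+2)^3)$. Take $k$ and $d$ from Theorem 7, and let

$$D=b+d+1,\qquad\sigma=\frac{\delta}{8k(d+1)},\qquad K=\Big\lceil\frac{8D^2}{\eta\sigma^2}\Big\rceil.$$

All of these numbers and their reciprocals are polynomially bounded in $1/\theta$.

We put every feasible set with at most $2K$ products in $\mathcal A$, so we may assume that $|S^*|>2K$. Write $V^*=V(S^*)$ and $W^*=W(S^*)$. Below, we guess some information about $S^*$. The algorithm tries all possible guesses and keeps every feasible set that results. We analyze the correct guess.

*Large products.* Guess the $K$ products of $S^*$ with the largest $v_j$, and the $K$ products of $S^*$ with the largest $v_jr_j$. Let $J$ be the union of these two groups. Let $N_0$ consist of the products outside $J$ whose $v_j$ is at most the smallest weight in the first group and whose $v_jr_j$ is at most the smallest such value in the second. Then $S^*\subseteq J\cup N_0$, and

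$$v_j\le V^*/K,\qquad v_jr_j\le W^*/K\qquad\text{for all }j\in N_0.\tag{12}$$

We discard all products outside $J\cup N_0$.

*Base set.* Guess $U$ with $U\le V^*<2U$. There are $O(\log n)$ choices if we take $U$ to be a power of two times the largest weight in $J$. Starting from $F=J$, add products of $N_0$ in index order until $V(F)\ge\eta U$. By (12) and $1/K\le\eta$,

$$V(F\setminus J)\le2\eta V^*.\tag{13}$$

Scale the weights so that $V(F)=1$, which changes neither $p$ nor $R$. Since $\eta V^*/2<V(F)\le(1+2\eta)V^*$, we have $1/2\le V^*\le2/\eta$. Every product of $N_0$ now has weight at most $2/(\eta K)\le1/2$.

*Statistics.* Theorem 7 gives an additive error, whereas $p$ may be very small. We therefore apply it to

$$\tilde p(S)=\frac{p(S)}{p(F)+p(S)},\qquad\tilde g(S)=\frac{\tilde p(S)}{V(S)}.$$

The function $\tilde p$ is rational by Lemma 5. We obtain statistics $\ell_0,\dots,\ell_d$, which we extend by zero on $F$. Each $\ell_s(S^*)$ lies in $[-L,L]$. Guess an interval $I_s$ of length $\sigma$, with endpoints in $\sigma\mathbb Z$, that contains it. There are at most $(2L/\sigma+2)^{d+1}$ such guesses.

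*Rounding.* Let $\mathcal P$ be the convex hull of the independent sets of the matroid. Maximize $\sum_jv_jr_jx_j$ over $x\in\mathcal P$, subject to $x_j=1$ for $j\in J$, the $b$ space constraints, and $\sum_j\ell_s(\{j\})x_j\in I_s$ for $s=0,\dots,d$. The indicator vector of $S^*$ is feasible, so the optimal value is at least $W^*$. We can find an optimal vertex $x$ in polynomial time, since we can separate over $\mathcal P$.

The smallest face of $\mathcal P$ that contains $x$ has dimension at most $D$. Otherwise, some direction in this face would preserve the $D$ linear forms in the space and interval constraints, and $x$ would not be a vertex. Each edge of $\mathcal P$ changes at most two coordinates (Topkis 1984), and the directions of a face are spanned by its edges. So, all but $2D$ coordinates are constant on this face, and $x$ has at most $2D$ fractional coordinates.

Let $\hat S=\{j:x_j=1\}$. This set is feasible and contains $J$. By (12),

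$$W(\hat S)\ge(1-2D/K)W^*\ge(1-\eta)W^*.$$

For $j\in N_0$ and every $s$, we have $|\ell_s(\{j\})|\le\sqrt{v_j}\le\sqrt{2/(\eta K)}\le\sigma/(2D)$. Therefore, $|\ell_s(\hat S)-\ell_s(S^*)|\le2\sigma$ for every $s$.

*Quality of $\hat S$.* Let $\hat X=\hat S\cup F$ and $X^*=S^*\cup F$. The case $s=0$ gives $|V(\hat X)-V(X^*)|\le2\sigma\le\delta$. In particular, both $\hat S\setminus F$ and $S^*\setminus F$ have weight at most $L$. By (8), $|\tilde g(\hat X)-\tilde g(X^*)|\le2\delta$. Since $V(\hat X)\le L+1$ and $\tilde g(X^*)\le1$, it follows that

$$|\tilde p(\hat X)-\tilde p(X^*)|\le(2L+3)\delta.$$

Let $\hat y=p(\hat X)/p(F)$ and $y^*=p(X^*)/p(F)$. Both lie in $[1,L+1]$ by (5). Since $\tilde p=y/(1+y)$ at these sets,

$$|\hat y-y^*|=(1+\hat y)(1+y^*)\,|\tilde p(\hat X)-\tilde p(X^*)|\le(L+2)^2(2L+3)\delta\le\eta.$$

Hence, $|p(\hat X)-p(X^*)|\le\eta\,p(X^*)$.

It remains to remove the base set. By (13), $V^*\le V(X^*)\le(1+2\eta)V^*$. Since $\delta\le\eta V^*$, we get $(1-\eta)V^*\le V(\hat X)\le(1+3\eta)V^*$. Using (13) again, $V(\hat S)\ge V(\hat X)-2\eta V^*\ge(1-3\eta)V(\hat X)$. Now (5) gives

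$$(1-3\eta)(1-\eta)\,p(S^*)\le p(\hat S)\le(1+\eta)(1+2\eta)\,p(S^*),$$

so that $|p(\hat S)-p(S^*)|\le4\eta\,p(S^*)$. Finally,

$$R(\hat S)\ge\frac{(1-\eta)W^*}{(1+3\eta)V^*}\ge(1-4\eta)R(S^*).$$

The number of guesses and the time for each are $n^{\mathrm{poly}(1/\theta)}$. $\square$

## 7 Approximation Scheme

We return to $m$ nests. We assume only that the given model, with its given value of $v_0$, is rational.

**Theorem 9** *Assume that the model is rational and that each $\mathcal C_i$ is given by matroid and space constraints. For any rational number $\epsilon\in(0,1)$, a deterministic algorithm with exact oracles for $\phi_1,\dots,\phi_m$ finds a feasible assortment with expected revenue at least $(1-\epsilon)Z^*$ in time $\mathrm{poly}(m)\,n^{\mathrm{poly}(1/\epsilon)}$.*

*Proof.* For each nest, let

$$c_i=v_0+\sum_{l\ne i}\phi_l(N),\qquad p_i(S)=\frac{\phi_i(S)}{c_i+\phi_i(S)}.$$

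This is the probability of a purchase in nest $i$ when all products in the other nests are offered. Cutting each list just before its first product outside nest $i$ shows that $p_i$ is a rational purchase function.

Let $\beta=\epsilon/4$. We apply Theorem 8 to each $p_i$ with $\theta=\beta^2$, and combine the candidates through (3). It is enough to exhibit one good combination. If $S_i^*\ne\emptyset$, then let $\hat S_i$ be the candidate that Theorem 8 associates with $S_i^*$. Otherwise, let $\hat S_i=\emptyset$.

First, suppose that $\phi_i(S_i^*)>c_i/\beta$ for some $i$. Then $p_i(S_i^*)>1/(1+\beta)$, so $p_i(\hat S_i)\ge1-\beta$. If we offer $\hat S_i$ and nothing else, then the purchase probability is at least $p_i(\hat S_i)$, because $v_0\le c_i$. By Lemma 1, the expected revenue is at least

$$(1-\beta)(1-\beta^2)R_i(S_i^*)\ge(1-\epsilon)Z^*.$$

Second, suppose that $\phi_i(S_i^*)\le c_i/\beta$ for all $i$. We have $\phi_i=c_ip_i/(1-p_i)$. For a nest with $S_i^*\neq\emptyset$,

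$$\left|\frac{1-p_i(\hat S_i)}{1-p_i(S_i^*)}-1\right|\le\beta^2\,\frac{\phi_i(S_i^*)}{c_i}\le\beta,\qquad\text{so}\qquad1-\beta\le\frac{\phi_i(\hat S_i)}{\phi_i(S_i^*)}\le\frac{1+\beta^2}{1-\beta}.$$

We use the lower bound in the numerator of (1) and the upper bound in the denominator. Together with $R_i(\hat S_i)\ge(1-\beta^2)R_i(S_i^*)$, this gives

$$\Pi(\hat S_1,\dots,\hat S_m)\ge\frac{(1-\beta)^2(1-\beta^2)}{1+\beta^2}\,Z^*\ge(1-4\beta)Z^*=(1-\epsilon)Z^*.\qquad\square$$

With fixed dissimilarity parameters, the problem under cardinality constraints can be solved exactly. The next theorem shows that this is no longer possible, even when the attraction function has an explicit formula.

**Theorem 10** *Unless P = NP, there is no fully polynomial time approximation scheme for rational models, even with one nest, unit weights, unit revenues and a cardinality constraint.*

*Proof.* Take a graph on $N$ and an integer $2\le t<n$. A customer has an empty list with probability $1/2$. Otherwise, she draws two products, and she draws a third exactly when the first two are adjacent. If $E(S)$ is the number of edges with both ends outside $S$, then

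$$p(S)=\frac{|S|}2\left(\frac1n+\frac{n-|S|}{n(n-1)}+\frac{2E(S)}{n(n-1)(n-2)}\right).$$

With $v_0=1$ and $\phi=p/(1-p)$, the model is rational and the expected revenue is $p(S)$. Let the cardinality limit be $n-t$. Since $p$ is nondecreasing, some optimal set has exactly $n-t$ products. So, $Z^*$ reveals the largest number of edges spanned by $t$ vertices, and hence whether the graph has a clique of size $t$. All revenues lie in $[0,1]$ and are integer multiples of $1/(2n(n-1)(n-2))$. A scheme run with $\epsilon=1/(2n^3)$ would therefore find $Z^*$. $\square$

## 8 Conclusions and Extensions

We have determined how well the problem under cardinality constraints can be approximated when the dissimilarity parameters depend arbitrarily on the assortment in each nest. Under regularity, the existing candidate assortments give a guarantee of two, which is the best possible in the oracle model. Under random utility maximization, there is a polynomial time approximation scheme, which also handles matroid and space constraints, and there is no fully polynomial one unless P = NP.

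Theorem 8 imitates every feasible assortment, so it also applies under a limit on the total number of products in all nests. In this case, we run it in each nest once for each cardinality limit from $0$ to $n$. We then replace (3) with a search over $z$ in (2), using a dynamic program to divide the capacity among the nests. Lemma 1 and the two cases in the proof of Theorem 9 are unchanged.

Our results keep the relative preference weights within a nest fixed. Some such restriction is necessary. If these weights could change arbitrarily, then a single nest could represent any list model in which all options have positive choice probability, and the hardness result of Aouad et al. (2018) would apply. It would be useful to know what is possible when they vary by a bounded factor. Also, the exponent in the running time of our scheme is large, so Theorem 2 is the more practical of our two algorithms. We leave open whether the running time can be brought to the form $f(\epsilon)\,\mathrm{poly}(m,n)$, and how many observed purchases are needed to replace the exact oracle.
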